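# Large Scale Mixed-Integer Optimization: Exact Solutions from the Dual under Gaussian Perturbations

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper we ask how many of the integer decisions proposed by lagrangian duality are exactly optimal when $n$ bounded mixed-integer subsystems share $m$ resources. We assume that the cost and coupling coefficients of the integer variables carry independent Gaussian noise of relative size $\sigma$, and that the budget leaves a slack proportional to $n$. The subsystems and the nominal data are otherwise arbitrary. We prove that, with high probability, the decisions are optimal in all but $O(m\log n+m^3)$ subsystems. The implied constant is polynomial in $1/\sigma$, in the inverse relative slack, and in the total range of the integer variables of one subsystem. The order $m\log n$ cannot be improved. When $m$ and these parameters are fixed, reoptimizing the integer variables of polylogarithmically many subsystems gives the exact optimum, and best-bound branch-and-price has a tree of polynomial size.**

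## I. Introduction

We consider the program

$$\left\{\begin{array}{ll} \underset{x}{\text{minimize}} & \sum_{i\in I} c_i^\top x_i \\ \text{subject to} & \sum_{i\in I} H_i x_i \leq b \\ & x_i \in X_i \qquad \forall i \in I, \end{array}\right. \tag{$\mathcal P$}$$

with $n=|I|\ge2$ subsystems and a budget $b\in\mathbb R^m$. Each $X_i$ is a nonempty, compact, mixed-integer polyhedral set. Unit commitment, vehicle charging and inventory allocation lead to such models, typically with $n$ much larger than $m$.

Vujanic, Mohajerin Esfahani, Goulart and Morari [24] solve the lagrangian dual of $\mathcal P$, keep the decisions it proposes for all but $m+1$ subsystems, and reoptimize the others. For packing problems, the Shapley–Folkman theorem shows that the result is feasible and loses at most the value of $m+1$ subsystems. Their experiments come much closer to the optimum than this bound suggests.

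The Shapley–Folkman theorem says that most of the proposed decisions are locally *feasible*. It does not say that they are *optimal*, and in the worst case they are not. In this paper we show that after a random perturbation of the data, all but logarithmically many of them are.

### *Previous Results and Current Contribution*

Duality gap estimates for $\mathcal P$ go back to [22], [1]. The recovery methods of [24], [23], [16], [6], [12] give approximate solutions. For smooth nonconvex subsystems, sharper gap estimates are obtained in [11]. The proximity theorems of [15], [7] do locate an exact optimum, but they require integer data and their bounds are exponential in $m$.

The idea of reoptimizing a small *core* is due to Balas and Zemel [2]. It has been justified for random knapsack problems [19], [17], [3]. The closest results to ours concern random binary programs, whose gap is of order $\log^2n/n$ [13], [14], [4], [5]. For logconcave data and fixed $m$, such a gap implies polynomial branch-and-bound trees [9], [4]. Random two-stage packing programs are studied in [10]. In these works the data follow specific distributions and the analysis rests on a small gap. As observed in [5], a small gap cannot be expected for slightly perturbed worst-case instances.

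Perturbed pure integer programs are treated in [21], by rounding the data and calling a pseudopolynomial algorithm. This gives running times polynomial in $1/\sigma$, but no information on the dual solution or on branch-and-bound.

We treat arbitrary bounded subsystems and arbitrary nominal data, under the noise and slack assumptions of Section II-A. Our contributions are these:

- We bound the number of subsystems in which an optimal solution departs from the integer decisions of the dual. The bound is logarithmic in $n$ and polynomial in the other parameters. It holds for all admissible budgets at once, whether or not the gap is small, and its order $m\log n$ is tight.
- For fixed parameters, we turn the rectification step of [24] into an exact method with a polylogarithmic core, and we show that best-bound branch-and-price has a polynomial tree.

Section II contains the structural result, Section III the algorithms, and Section IV two examples, including the lower bound. Proofs are in the Appendix.

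*Notation*

We write $|\cdot|$ for the Euclidean norm and for cardinality, $\mathbf 1$ for the vector of ones, and $B(r)$ for the closed ball of radius $r$ about the origin. Vector inequalities are componentwise. The integer part of $x\in X_i$ is $w(x)$, and $W_i=w(X_i)$. The matrix $A_i$ has $c_i^\top$ as row $0$ and $H_i$ as rows $1,\dots,m$, and $e_0$ is the unit vector of coordinate $0$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## II. Exactness of the inner solutions

The dual of $\mathcal P$ is

$$\max_{\lambda\ge0}\ -\lambda^\top b+\sum_{i\in I}\min_{x_i\in X_i}(c_i+H_i^\top\lambda)^\top x_i. \tag{$\mathcal D$}$$

Any choice $x(\lambda)$ of minimizers is an *inner solution*. Replacing each $X_i$ by $\mathrm{conv}(X_i)$ in $\mathcal P$ gives the program $\mathcal P_{\rm LP}$, whose value equals the dual value $J^\star_{\mathcal D}$. The duality gap is $\Gamma=J^\star_{\mathcal P}-J^\star_{\mathcal D}$. Inner solutions at a dual optimizer $\lambda^\star$ can be very misleading.

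*Example 1:* Let $m=1$ and $b=k+1$. Take one binary subsystem with cost $-2$ and weight $2$, and $k$ small binary subsystems with cost $-1/(2k)$ and weight $1/k$. Add $k$ continuous subsystems $X_i=[0,1]$ with cost $-3$ and weight $1$. The unique solution of $\mathcal P_{\rm LP}$ takes the continuous subsystems and half of the large item. Thus $\lambda^\star=1$, and the inner solutions reject all small items. The unique solution of $\mathcal P$ accepts all of them.

### A. The perturbation model

*Assumption 1:* There are $\sigma\in(0,1]$ and an integer $z\ge1$ such that, for all $i\in I$,

$$A_ix=\bar A_ix+\sigma G_i\,w(x),$$

where all entries of the matrices $G_i$ are independent standard Gaussians. The nominal data satisfy $|\bar A_i(x-x')|\le1$ for $x,x'\in X_i$. The ranges (maximum minus minimum) of the integer variables of $X_i$ sum to at most $z$.

The bound on $\bar A_i$ only fixes the scale. For binary variables, $z$ bounds their number per subsystem. The local constraints and the coefficients of the continuous variables are not perturbed, and there may be any number of them. Zero coefficients of integer variables in $A_i$ are perturbed.

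*Assumption 2:* For a given $\zeta\in(0,1]$, there are $x_i\in\mathrm{conv}(X_i)$ with $\sum_iH_ix_i\le b-(\zeta n/\sqrt m)\mathbf 1$.

This is a Slater condition of the kind used in [23]. We set

$$\ell=m^2+\log\frac{nz}{\sigma\zeta},\qquad K=\Big\lceil C_\star\frac{z^6}{\sigma^3\zeta}\,m\ell\Big\rceil, \tag{1}$$

where $C_\star$ is a sufficiently large absolute constant.

### B. Margins and the structure of optimal solutions

For $u\in\mathbb R^{m+1}$ and $w\in W_i$, let

$$\varphi_{i,w}(u)=\min\{u^\top A_ix: x\in X_i,\ w(x)=w\},\qquad \varphi_i(u)=\min_{w\in W_i}\varphi_{i,w}(u).$$

The *margin* $t_i(u)$ is the difference between the second smallest and the smallest of the values $\varphi_{i,w}(u)$, counted with multiplicity. It is infinite if $|W_i|=1$. Given $\lambda^\star$, let $u^\star=(1,\lambda^\star)/|(1,\lambda^\star)|$, and let $\theta^\star$ be the $K$-th smallest of the margins $t_i(u^\star)$.

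An assignment $(w_i)_{i\in I}$ with $w_i\in W_i$ is a *candidate* if

$$\sum_{i\in I}\big(\varphi_{i,w_i}(u^\star)-\varphi_i(u^\star)\big)\le u_0^\star\,\Gamma. \tag{2}$$

These are the assignments that the lagrangian bound cannot exclude. Every $x$ feasible for $\mathcal P_{\rm LP}$ satisfies

$$\sum_{i}\big(u^{\star\top}A_ix_i-\varphi_i(u^\star)\big)\le u_0^\star\Big(\sum_ic_i^\top x_i-J^\star_{\mathcal D}\Big), \tag{3}$$

so the integer part of every optimal solution of $\mathcal P$ is a candidate.

*Theorem 1:* Under Assumption 1 there is an event $\mathcal G$ of probability at least $1-1/n$ on which the following holds for every $b$ satisfying Assumption 2, every dual optimizer $\lambda^\star$ and every inner solution $x(\lambda^\star)$.

(a) Every candidate, and hence every optimal solution of $\mathcal P$, has the same integer part as $x(\lambda^\star)$ in all but at most $2K$ subsystems.

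(b) There are at most $\exp(Cz^2K)$ candidates.

(c) If $n\ge K$, then $\mathcal P$ is feasible and $u_0^\star\,\Gamma\le K\theta^\star$.

*Proof:* See Appendix A. ∎

Part (c) is the key. Whenever $K$ subsystems are nearly indifferent, there are enough cheap changes to repair the fractional part of the solution of $\mathcal P_{\rm LP}$. A large gap can therefore occur only when nearly all changes are expensive, and then the optimum can afford few of them.

*Remark 1:* The noise level may depend on $n$. Some power of $1/\sigma$ in (1) is unavoidable, since Example 1, scaled by $1/4$, persists with high probability when $\sigma=k^{-3}$. We have not optimized $C_\star$ or the powers of $z$ and $\sigma$.

## III. Solution algorithms with optimality guarantees

Theorem 1 does not say *which* subsystems must be changed. Algorithm 1 selects a set $I_2$ that contains all of them. We describe it for $n\ge K$; otherwise we take $I_2=I$. Write $w_i^\star=w(x_i(\lambda^\star))$, and let $y^{\rm LP}=\sum_iA_i(x^\star_{\rm LP})_i$ for an optimizer $x^\star_{\rm LP}$ of $\mathcal P_{\rm LP}$.

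If $\theta^\star$ is small, the margins alone determine $I_2$. Otherwise we discard the changes for which many other subsystems offer a better substitute.

To compare changes we need reference points. Fix an $n^{-3}$-net $\mathcal V$ of the unit sphere of $\mathbb R^{m+1}$, of size at most $(3n^3)^{m+1}$. For $v\in\mathcal V$ let $y_i(v)=A_ix$, where $x$ minimizes $v^\top A_ix$ over $\{x\in X_i:w(x)=w_i^\star\}$. Ties are broken lexicographically in $x$. Choose $v^0,\dots,v^{m+1}\in\mathcal V$ and convex weights $\alpha_k$ such that

$$\Big|\sum_k\alpha_k\sum_iy_i(v^k)-y^{\rm LP}\Big|\le K^2,\qquad \alpha_0\ge\frac1{m+2}. \tag{4}$$

Appendix B shows that this is possible. It is a convex projection problem in $\mathbb R^{m+1}$, whose linear oracle consists of one linear program per subsystem. Finally, put $\varepsilon=K^{-3}$ and $Q=\varepsilon\mathbb Z^{m+1}\cap[-K,K]^{m+1}$, and define

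$$I(q)=\{i\in I:\ A_ix-y_i(v^0)\le q\text{ for some }x\in X_i\text{ with }w(x)\ne w_i^\star\}.$$

Computing a margin, or testing whether $i\in I(q)$, takes at most $2z$ mixed-integer programs over the single subsystem $i$.

**Algorithm 1** Exact Primal Recovery

*Dual phase:*
compute $\lambda^\star$, $y^{\rm LP}$, the decisions $w_i^\star$, the margins $t_i=t_i(u^\star)$, and $\theta^\star$.

*Selection of the core:*

**if** $\theta^\star\le K^{-2}$ **then** set $I_2=\{i:t_i\le K\theta^\star\}$

**else** determine $v^0$ from (4) and set

$$I_2=\{i:t_i\le K^{-2}\}\ \cup\ \bigcup\big\{I(q):\ q\in Q,\ |I(q-2\varepsilon\mathbf 1)|\le K^{6(m+2)}\big\}$$

**end if**

*Rectification:*
return an optimizer of $\mathcal P$ under the additional constraints $w(x_i)=w_i^\star$ for all $i\notin I_2$.

As in the experiments of [24], the continuous variables of all subsystems remain free in the last step. At most $z|I_2|$ integer variables remain free.

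*Theorem 2:* On $\mathcal G$, for every $b$ satisfying Assumption 2, every optimal solution of $\mathcal P$ has $w(x_i)=w_i^\star$ for all $i\notin I_2$. Algorithm 1 therefore solves $\mathcal P$ exactly. Moreover $|I_2|\le K^{Cm}$, and $|I_2|\le Cz^2K^2$ if $\theta^\star\le K^{-2}$.

*Proof:* See Appendix B. ∎

Our next result concerns branch-and-price. We mean the method that bounds each node by its own program $\mathcal P_{\rm LP}$, branches on a fractional integer variable, and always selects an open node of least bound.

*Theorem 3:* On $\mathcal G$, for every $b$ satisfying Assumption 2 and every choice of branching variables, branch-and-price creates at most $\exp(Cz^2K)$ nodes. For fixed $z,\sigma,\zeta$ this is $e^{O(m^3)}n^{O(m)}$.

*Proof:* See Appendix B. ∎

## IV. Application Examples

### A. Partial shipments

In the supply chain model of [24], the subsystems are customers and the resources are product inventories. Each customer has one binary shipping decision and $m$ continuous quantities, so $z=1$. Suppose that the fixed reward of a shipment is perturbed as in Assumption 1, and that each shipment causes a Gaussian handling discrepancy of the same standard deviation in every inventory. If the inventories grow proportionally to $n$, then $x=0$ verifies Assumption 2.

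For fixed $m,\sigma,\zeta$, the dual prices then give the optimal shipping decision for all but $O(\log n)$ customers with high probability, whatever the bounded demands and nominal rewards are. Our theorems do not cover the model without the handling discrepancies.

### B. Gaussian binary programs

Let $X_i=\{0,1\}$, $\bar A_i=0$ and $\sigma=z=1$. Put $\kappa=1/\sqrt{2\pi}$ and $\mathcal B=-\frac{\kappa n}{\sqrt m}\,[\tfrac14,\tfrac12]^m$. This instance shows that the order $m\log n$ in Theorem 1(a) is tight.

*Theorem 4:* Fix $m$ and let $n\to\infty$. With probability tending to one, every $b\in\mathcal B$ satisfies Assumption 2 with $\zeta=1/12$, and the following holds for all $b\in\mathcal B$ outside a set of relative volume $o(1)$. Every optimal solution differs from every inner solution $x(\lambda^\star)$ in more than $c\,m\log n$ subsystems.

*Proof:* See Appendix C. ∎

## APPENDIX

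We use two classical results.

*Theorem 5 (Shapley–Folkman–Starr [22]):* Let $S_i\subset\mathbb R^d$ be finitely many nonempty compact sets, and let $s\in\mathrm{conv}(\sum_iS_i)$. Then $s=\sum_is_i$ with $s_i\in\mathrm{conv}(S_i)$, and with $s_i\in S_i$ for all but at most $d$ indices. If all diameters are at most $\gamma$, then $s$ is within $\sqrt d\,\gamma$ of $\sum_iS_i$.

*Theorem 6 (Steinitz lemma [18]):* Finitely many vectors in $\mathbb R^d$ of norm at most $\gamma$ and with sum zero can be ordered so that all partial sums have norm at most $d\gamma$.

If the sum is $s$, subtracting the mean gives the bound $2d\gamma+|s|$.

We also use two Gaussian estimates [8]. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The norm of a standard Gaussian $p\times p'$ matrix exceeds $\sqrt p+\sqrt{p'}+t$ with at most the same probability.

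### A. Proof of Theorem 1

The plan of repairing the relaxed solution with changes of small reduced cost comes from [19], [13]. The difficulty here is that the number and the directions of those changes depend on arbitrary nominal data.

Since $|W_i|\le2^z$, the theorem is trivial for $n<K$. We assume $n\ge K$. Put $Y_i=A_iX_i$ and

$$\gamma=6z\sqrt\ell,\quad \rho=\sqrt{m+1}\,\gamma,\quad \bar\Gamma=\frac{5z\rho\sqrt m}{\zeta},\quad \tau=\frac{\sigma^2}{8z},\quad \theta_0=\frac{\sigma\tau}{40},$$

$$\delta=e^{-C_0\ell},\quad \Lambda=C_1m\ell,\quad L=\lceil C_2z^2m\ell/\sigma^2\rceil,\quad R=\bar\Gamma+5z^2L .$$

The absolute constants $C_0,C_1,C_2,C_\star$ are chosen large, in this order. In particular we arrange that

$$20\,n\bar\Gamma\delta\le\frac{\sigma}{zn},\qquad L\ge56\Lambda,\qquad K\ge\frac{10^6z^2R}{\sigma},\qquad K\theta_0\ge\bar\Gamma. \tag{5}$$

Let $\mathcal U$ be a $\delta$-net of the set of nonnegative unit vectors, contained in that set and of size at most $(3/\delta)^{m+1}$. Let $\Theta=\delta\mathbb Z\cap(0,\tau]$.

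If $\Sigma$ is a sum of independent $[0,1]$-valued variables, the exponential moment method shows that each of the inequalities

$$\tfrac12\mathbb E\Sigma-\Lambda\le\Sigma\le2\,\mathbb E\Sigma+\Lambda \tag{6}$$

fails with probability at most $e^{-\Lambda}$.

*The event $\mathcal G$.* We require three things.

1. Every $Y_i$ has diameter at most $\gamma$. It suffices that the at most $nz$ Gaussian columns of nonconstant variables have norm at most $\sqrt{m+1}+3\sqrt\ell$. This fails with probability at most $nze^{-9\ell/2}\le1/(4n)$.
2. The objective varies by at most $4nz$ over $\prod_iX_i$. The noise contributes at most $\sum_{i,j}r_{ij}|(G_i)_{0j}|$, where $r_{ij}$ are the ranges. This sum has mean at most $nz$ and Lipschitz constant at most $z\sqrt n$, so the failure probability is at most $e^{-2n}\le1/(4n)$.
3. Lemma 4 holds, and so does every instance of (6) used in this Appendix. These statements are indexed by deterministic nets of total size $e^{O(C_0m\ell)}$, and each fails with probability at most $2e^{-\Lambda}$. For large $C_1$ the total is at most $1/(2n)$.

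By item 1, all differences $\varphi_{i,w}-\varphi_{i,w'}$ and all finite margins are $\gamma$-Lipschitz in $u$. We count the small margins by

$$N(u,\theta)=|\{i:t_i(u)\le\theta\}|,\qquad Z(u,\theta)=\sum_ie^{-t_i(u)/\theta},$$

and note that $N\le eZ$.

*Lemma 1:* Let $u,u'$ be unit vectors with $|u-u'|\le\tau$, and let $\theta,\theta'\in(0,\tau]$. Then

$$\mathbb EN(u,\theta)\le\frac{nz\theta}{\sigma},\qquad \mathbb EZ(u,\theta)\le12z^2\frac{\theta}{\theta'}\,\mathbb EN(u',\theta').$$

*Proof:* Fix $i$. A *split* is a pair $(j,k)$ of an integer variable and an integer such that both $w_j\le k$ and $w_j>k$ occur in $W_i$. There are at most $z$ splits. For a split put

$$D(u)=\min_{w_j>k}\varphi_{i,w}(u)-\min_{w_j\le k}\varphi_{i,w}(u).$$

Then $t_i(u)$ is the minimum of $|D(u)|$ over the splits.

The noise enters through $g=G_i^\top u$, which is standard Gaussian for every unit $u$. To compare expectations, we may therefore use the same $g$ for $u$ and $u'$. Condition on all coordinates of $g$ except $g_j$. Then $D(u)$ is an increasing, piecewise linear function of $\xi=\sigma g_j$, with slopes in $[1,z]$. Let $\beta$ be its zero, and let $\beta'$ be the zero of $D(u')$. For fixed $g$, $D$ is a min-max of $1$-Lipschitz functions of $u$. Hence $|\beta-\beta'|\le\tau$.

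Let $f$ be the density of $\xi$. The first claim follows from $|D(u)|\ge|\xi-\beta|$ and $f\le1/(2\sigma)$.

For the second, let $F(\beta)=\mathbb E_\xi\, e^{-|\xi-\beta|/\theta}$, which is nonincreasing in $|\beta|$. Evaluating $D(u)$ at $\xi=0$ gives $\mathbb E|\beta|\le1+z\le2z$. So $|\beta|\le4z$ with probability at least $1/2$, and

$$\mathbb Ee^{-|D(u)|/\theta}\le\mathbb EF(\beta)\le2\,\mathbb E\big[F(\beta);\,|\beta|\le4z\big].$$

Suppose that $|\beta|\le4z=\sigma^2/(2\tau)$. Then $f(\beta+h)\le f(\beta)e^{|h|/(2\theta)}$ for all $h$, which gives $F(\beta)\le4\theta f(\beta)$. Also $f(\beta+h)\ge f(\beta)/3$ for $|h|\le2\tau$, so

$$\mathbb P_\xi(|D(u')|\le\theta')\ge\mathbb P_\xi(|\xi-\beta'|\le\theta'/z)\ge\frac{2\theta'f(\beta)}{3z}.$$

It follows that $\mathbb Ee^{-|D(u)|/\theta}\le12z(\theta/\theta')\,\mathbb P(t_i(u')\le\theta')$. Summing over splits and subsystems proves the claim. ∎

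Call $(u,\theta)\in\mathcal U\times\Theta$ *rich* if $\theta\le2\theta_0$ and $\mathbb EN(u,\theta)\ge K/4$. This property does not depend on the noise. By Lemma 1, a rich pair has $\theta\ge\sigma/(zn)$.

*Lemma 2:* On $\mathcal G$, let $u^\star\ge0$ be any unit vector, with $K$-th smallest margin $\theta^\star$. Put $\vartheta=\min\{\theta^\star,\theta_0\}$, and take $u\in\mathcal U$ with $|u-u^\star|\le\delta$.

(i) If $\theta^\star\le\theta_0$, then $(u,\theta)$ is rich for some $\theta\in[\theta^\star,2\theta^\star]$.

(ii) We have $\vartheta>0$, and $Z(u^\star,\theta)\le Cz^2K\theta/\vartheta$ for all $\theta\in[\vartheta,\theta_0]$.

*Proof:* We apply (6) to $N$ and $Z$ on $\mathcal U\times\Theta$.

(i) Let $\theta$ be the least element of $\Theta$ that is at least $\theta^\star+\gamma\delta$. Then $\theta\le2\theta_0$ and $N(u,\theta)\ge K$, so the pair is rich. By (5), $\theta\ge\sigma/(zn)\ge2(\gamma+1)\delta$. Hence $\theta\le2\theta^\star$.

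(ii) Part (i) and $\theta_0\ge1/K\ge1/n$ give $\vartheta\ge\sigma/(2zn)$. Choose $\theta_1\in\Theta\cap[\vartheta/4,\vartheta/2]$ and $\theta_2\in\Theta\cap[\theta,2\theta]$. Since $\theta_1+\gamma\delta<\theta^\star$, we have $N(u,\theta_1)<K$, and so $\mathbb EN(u,\theta_1)\le3K$. By (6) and Lemma 1,

$$Z(u^\star,\theta)\le eZ(u,\theta_2)\le e\big(72z^2K\theta_2/\theta_1+\Lambda\big)\le Cz^2K\theta/\vartheta .\qquad∎$$

Next we show that at a rich pair the dual function is curved in every direction. By concavity,

$$S_i(\eta)=2\varphi_i(u+\eta)-\varphi_i(u)-\varphi_i(u+2\eta)\ge0 .$$

*Lemma 3:* On $\mathcal G$, let $(u,\theta)$ be rich and put $s=20\theta/\sigma$. For every $\eta\perp u$ with $|\eta|=s$, at least $K/(600z^2)$ subsystems have $S_i(\eta)\ge\theta/2$.

*Proof:* Fix $\eta$, and let $v=u+\eta$ and $\hat v=v/|v|$. We have $|\hat v-u|\le s\le\tau$, so Lemma 1 gives $\mathbb EN(\hat v,\theta)\ge K/(48ez^2)$.

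Condition on $G_i^\top\hat v$ and suppose that $t_i(\hat v)\le\theta$. The conditioning determines two best assignments $w\ne w'$ at $\hat v$. The component of $u$ orthogonal to $\hat v$ has length at least $s/2$. Hence $\varphi_{i,w}(u)-\varphi_{i,w'}(u)$ is conditionally Gaussian with standard deviation at least $10\theta$. With probability at least $1/2$ its absolute value is at least $5\theta$. In that case one of the two assignments, say $w$, satisfies

$$\varphi_{i,w}(u)\ge\varphi_i(u)+5\theta,\qquad\varphi_{i,w}(v)\le\varphi_i(v)+2\theta .$$

Concavity of $\varphi_{i,w}$ then gives

$$\varphi_i(u+2\eta)\le2\varphi_{i,w}(v)-\varphi_{i,w}(u)\le2\varphi_i(v)-\varphi_i(u)-\theta .$$

Thus the expected number of subsystems with $S_i(\eta)\ge\theta$ is at least $K/(96ez^2)$. By (5) and (6), their number is at least $K/(600z^2)$ for all $\eta$ in a $\delta$-net of the sphere in question. Since $S_i$ is $4\gamma$-Lipschitz and $4\gamma\delta\le\theta/2$, the claim follows. ∎

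The last lemma supplies fine adjustments. Its volume growth argument is in the spirit of Lueker's analysis of subset sums [20]. Let $\Pi$ be the orthogonal projection onto $u^\perp\cong\mathbb R^m$.

*Lemma 4:* On $\mathcal G$, for every rich $(u,\theta)$ there are a set $\mathcal J$ of $L$ subsystems and a point $o\in u^\perp$ with the following properties.

(i) The set $\Pi\sum_{i\in\mathcal J}Y_i$ has diameter at most $4z^2L$.

(ii) For every $p\in u^\perp$ with $|p-o|\le\rho$, there is $y\in\sum_{i\in\mathcal J}Y_i$ with $|\Pi y-p|\le\delta$ and $u^\top y\le\sum_{i\in\mathcal J}\varphi_i(u)+L\theta$.

*Proof:* By (6), $N(u,\theta)\ge K/8-\Lambda\ge L$. Condition on all the vectors $G_i^\top u$, and let $\mathcal J$ consist of the first $L$ subsystems with $t_i(u)\le\theta$. The matrices $\Pi G_i$ remain independent and standard Gaussian on $u^\perp$.

Place side by side their at most $zL$ columns that belong to nonconstant variables of $\mathcal J$. Except with probability $e^{-L/2}$, this matrix has norm at most $3\sqrt{zL}$. The diameter in (i) is then at most $L+3\sqrt{zL}\cdot z\sqrt L\le4z^2L$.

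For $i\in\mathcal J$, let $x_i^-$ and $x_i^+$ minimize $u^\top A_ix$ for the best and the second best assignment. They are determined by the conditioning. The vectors $d_i=\Pi A_i(x_i^+-x_i^-)$ are independent Gaussians with covariance at least $\sigma^2$ times the identity. For (ii), it suffices to show that their subset sums come within $\delta$ of every point of some ball of radius $\rho$.

Let $g$ be standard Gaussian on $u^\perp$. Call a set $V$ *thick* if $\mathbb P(a+\sigma g\in V)>3/4$ for some $a$. If $V$ is not thick and is independent of $d_i$, then

$$\mathbb E\,\mathrm{vol}\big(V\cap(V+d_i)\big)=\int_V\mathbb P(x+d_i\in V)\,dx\le\tfrac34\mathrm{vol}(V).$$

So replacing $V$ by $V\cup(V+d_i)$ multiplies its volume by at least $9/8$ with probability at least $1/7$. Call such a step a *success*.

A *run* starts from $V=B(r)$ and performs these steps with fresh vectors $d_i$ until $V$ is thick. Perform two runs with $r=\delta/2$, followed by $2\nu$ runs with $r=\sigma/4$, where $\nu=\lceil2\rho/\sigma\rceil$. Count any steps left after the last run as successes. By Chernoff's bound, there are at least $L/14$ successes except with probability $e^{-L/56}$.

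By (i), all the sets $V$ lie in $B(5z^2L)$. The successes that occur during the runs therefore number at most

$$18m\log\frac{10z^2L}{\delta}+18\nu m\log\frac{20z^2L}{\sigma}\le C(C_0+\log C_2)\frac{z^2m\ell}{\sigma^2}<\frac L{14}.$$

Here we used $m\le\sqrt\ell$, which gives $\nu\le C(z/\sigma)\ell^{3/4}$. We also used that the second logarithm is at most $C(\log C_2)(z/\sigma)\ell^{1/4}$. Hence all runs terminate.

Now let $V,V'$ be thick, with centers $a,a'$, and let $|p|\le\sigma$. Shifting $\sigma g$ by $p$ changes probabilities by less than $0.4$. So the events $a+\sigma g\in V$ and $a'+p-\sigma g\in V'$ intersect, and $V+V'\supseteq a+a'+B(\sigma)$.

Group the runs into pairs $k=0,\dots,\nu$, and let $T_k$ be the set of subset sums of the vectors used by pair $k$. We have shown that $T_0+B(\delta)$, and each $T_k+B(\sigma/2)$ with $k\ge1$, contains a ball of radius $\sigma$. Consequently $T_k+B(r)$ contains a ball of radius $r+\sigma/2$ whenever $k\ge1$ and $r\ge\sigma/2$. By induction, $T_0+\dots+T_\nu+B(\delta)$ contains a ball of radius $\rho$. ∎

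*Proof:* [Theorem 1] Mix an optimizer of $\mathcal P_{\rm LP}$ with the point of Assumption 2, giving the latter the weight $\rho\sqrt m/(\zeta n)\le1$. This creates a slack $\rho$ in every constraint, at a cost of at most $4z\rho\sqrt m/\zeta$. By Theorem 5, $\mathcal P$ is feasible and $\Gamma\le\bar\Gamma$. We claim that

$$u_0^\star\,\Gamma\le K\vartheta . \tag{7}$$

If $\theta^\star>\theta_0$, this follows from (5). Otherwise take the rich pair $(u,\theta)$ of Lemma 2(i), and suppose that (7) fails. Then $u_0^\star\Gamma>K\theta/2$. Put

$$y^{\rm T}=y^{\rm LP}+\Gamma e_0-2\delta\mathbf 1 .$$

We will construct $y\in\sum_iY_i$ such that

$$|\Pi(y-y^{\rm T})|\le\delta,\qquad u^\top(y-y^{\rm T})\le0. \tag{8}$$

Since $u\ge0$, this gives $y\le y^{\rm T}+\delta\mathbf 1<(J^\star_{\mathcal P},b)$, which contradicts the definition of $J^\star_{\mathcal P}$.

*Coarse adjustment.* Write $y^{\rm LP}=\sum_iy_i^{\rm LP}$, where $y_i^{\rm LP}$ minimizes $u^{\star\top}y$ over $\mathrm{conv}(Y_i)$. Take $\mathcal J$ and $o$ from Lemma 4, and let

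$$y'=\sum_{i\notin\mathcal J}y_i^{\rm LP},\qquad p=\Pi(y^{\rm T}-y')-o .$$

The point $o$ is within $\delta$ of $\Pi\sum_{\mathcal J}Y_i$, so Lemma 4(i) gives $|p|\le R$. On $u^\perp$ define

$$\psi(\eta)=\sum_{i\notin\mathcal J}\varphi_i(u+\eta)-(u+\eta)^\top y'.$$

This function is concave and nonpositive, and $\psi(0)\ge-n\gamma\delta$. For $|\eta|=s=20\theta/\sigma$, Lemma 3 and (5) give

$$\psi(2\eta)=2\psi(\eta)-\psi(0)-\sum_{i\notin\mathcal J}S_i(\eta)\le n\gamma\delta-\Big(\frac K{600z^2}-L\Big)\frac\theta2\le\psi(0)-2sR .$$

Hence $\psi(\eta)-\eta^\top p$ attains its maximum over $u^\perp$ at some $\eta$ with $|\eta|\le2s$.

Let $Y_i^\eta$ be the set of minimizers of $(u+\eta)^\top y$ over $Y_i$. The optimality condition at $\eta$ provides $\bar y\in\mathrm{conv}(\sum_{i\notin\mathcal J}Y_i^\eta)$ with $\Pi(\bar y-y')=p$. By Theorem 5 there is $\hat y\in\sum_{i\notin\mathcal J}Y_i^\eta$ with $|\hat y-\bar y|\le\rho$. Since $(u+\eta)^\top(\hat y-y')\le0$, we obtain

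$$u^\top(\hat y-y')\le2s(R+\rho).$$

*Fine adjustment.* The point $\Pi(y^{\rm T}-\hat y)=o+\Pi(\bar y-\hat y)$ is within $\rho$ of $o$. Let $\check y$ be the point that Lemma 4(ii) assigns to it, and put $y=\hat y+\check y$. The first part of (8) holds by construction. For the second, (5) gives

$$u^\top(y-y^{\rm T})\le2s(R+\rho)+L\theta-u_0\Gamma+2\delta\sqrt{m+1}\le\theta\Big(\frac{40(R+\rho)}\sigma+L+1-\frac K2\Big)\le0 .$$

This proves (7), and with it part (c).

Now let a candidate differ from $x(\lambda^\star)$ on the set $S\subseteq I$. By (2) and (7), $\sum_{i\in S}t_i(u^\star)\le K\vartheta$. Fewer than $K$ subsystems have a margin below $\vartheta$, and at most $K$ members of $S$ have a margin of at least $\vartheta$. This proves (a).

The number of possible sets $S$ is at most

$$e^K\prod_i\big(1+e^{-t_i(u^\star)/\vartheta}\big)\le\exp\big(K+Z(u^\star,\vartheta)\big)\le\exp(Cz^2K),$$

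by Lemma 2(ii). Each set carries at most $2^{2zK}$ candidates. This proves (b). ∎

### B. Proofs of Theorems 2 and 3

*Proof:* [Theorem 2] We may assume $n\ge K$. Suppose first that $\theta^\star\le K^{-2}$. Then $\vartheta=\theta^\star$ and $K\theta^\star\le\theta_0$. By (2) and (7), no candidate changes a subsystem with $t_i>K\theta^\star$. By Lemma 2(ii), $|I_2|\le eZ(u^\star,K\theta^\star)\le Cz^2K^2$.

From now on let $\theta^\star>K^{-2}$, so that fewer than $K$ subsystems have $t_i\le K^{-2}$.

*Existence of (4).* Let $Y_i^0=\{A_ix:x\in X_i,\ w(x)=w_i^\star\}$, a set of diameter at most $1$. If $t_i>0$, then $y_i^{\rm LP}\in\mathrm{conv}(Y_i^0)$. So $y^{\rm LP}$ is within $K\gamma$ of $\sum_i\mathrm{conv}(Y_i^0)$. Comparing support functions shows that this set is within Hausdorff distance $n^{-2}$ of $\mathrm{conv}\{\sum_iy_i(v):v\in\mathcal V\}$. Since $K\gamma+1\le K^2$, Carathéodory's theorem gives (4).

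*Exactness.* We combine the Steinitz lemma with the pigeonhole principle, as in [15]. Let $x^\star$ be optimal, and put $y_i^\star=A_ix_i^\star$ and $y^\star=\sum_iy_i^\star$. Suppose that $w(x_h^\star)\ne w_h^\star$ for some $h\notin I_2$.

Round $\Delta=y_h^\star-y_h(v^0)$ up to $q\in Q$. Then $h\in I(q)$. Since $h\notin I_2$, the set $\mathcal H=I(q-2\varepsilon\mathbf 1)\setminus\{h\}$ has at least $K^{6(m+2)}$ elements. Each $j\in\mathcal H$ has a point $y_j(v^0)+\Delta_j\in Y_j$ with $\Delta_j<\Delta-\varepsilon\mathbf 1$.

Append to each $y_i(v^k)$ a coordinate that equals $1$ if $i\in\mathcal H$ and $k=0$, and equals $0$ otherwise. Apply Theorem 5 in $\mathbb R^{m+2}$ to the combination (4), and round the exceptional terms arbitrarily. We obtain points $y_i^0\in\{y_i(v^0),\dots,y_i(v^{m+1})\}$ with

$$\Big|\sum_iy_i^0-y^{\rm LP}\Big|\le K^2+(m+2)\gamma .$$

Moreover, at least $|\mathcal H|/(m+2)-(m+2)\ge K^{6(m+1)}$ indices $j\in\mathcal H$ have $y_j^0=y_j(v^0)$. Call these indices *substitutes*.

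List the vectors $y_i^\star-y_i^0$ for $i\ne h$. For each coordinate $l=1,\dots,m$, add *slack vectors* parallel to that axis, of one sign and of length at most $\gamma$, whose $l$-th coordinates sum to $(y^{\rm LP}-y^\star)_l$. The whole list sums to

$$y^{\rm LP}-\sum_iy_i^0+\Gamma e_0-(y_h^\star-y_h^0).$$

By Theorem 6 and (5), it can be ordered with all partial sums in $B(2K^2)$. This ball meets fewer than $K^{6(m+1)}$ half-open grid cubes of side $\varepsilon$. So there are two substitutes, $j$ before $j'$, whose preceding partial sums lie in the same cube. The segment of the list from $j$ up to, but excluding, $j'$ has a sum $r$ with $\|r\|_\infty<\varepsilon$.

Move every subsystem of this segment to $y_i^0$. Then move $j$ on to $y_j(v^0)+\Delta_j$, and move $h$ to $y_h(v^0)$. If $\pi$ is the sum of the slack vectors in the segment, the new total is

$$y^\star+\pi-r+\Delta_j-\Delta<y^\star+\pi .$$

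We have $\pi_0=0$, and $(y^\star+\pi)_l\le\max\{(y^\star)_l,(y^{\rm LP})_l\}\le b_l$ for $l\ge1$. The new solution is therefore feasible and cheaper than $x^\star$, a contradiction.

*Size.* Fix $u\in\mathcal U$ and $v\in\mathcal V$. Let $\mathcal E_i(q,\theta)$ be the event that $t_i(u)\ge\theta$ and that $i$ satisfies the condition defining $I(q)$, with $v$ in place of $v^0$ and the best assignment at $u$ in place of $w_i^\star$. We claim that

$$\mathbb P\big(\mathcal E_i(q,\tfrac12K^{-2})\big)\le70z\,\mathbb P\big(\mathcal E_i(q-2\varepsilon\mathbf 1,\tfrac14K^{-2})\big)+\frac1n. \tag{9}$$

Cover the event on the left by at most $2z$ events, according to a variable $j$ that the witness $x$ changes and the sign $\pm$ of that change. On such an event, add $\mp2\varepsilon\mathbf 1/\sigma$ to column $j$ of $G_i$. The differences $\varphi_{i,w}(u)-\varphi_{i,w'}(u)$ change by at most $2\varepsilon z\sqrt{m+1}\le K^{-2}/4$. So the best assignment is unchanged, and its margin stays at least $K^{-2}/4$. The minimizer defining $y_i(v)$ is unchanged too, because the noise is constant once the integer part is fixed. The vector $A_ix-y_i(v)$ decreases by at least $2\varepsilon\mathbf 1$. Thus the shifted matrix belongs to the event on the right.

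The shift has length at most $1/\sqrt\ell$. Outside a half-space of probability at most $e^{-9\ell/2}$, it lowers the Gaussian density by a factor of at most $e^{7/2}<35$. Summing over the $2z$ events proves (9).

Apply (6) to the number of subsystems in each of the two events, for all $u\in\mathcal U$, $v\in\mathcal V$ and $q\in Q$. Now take $u$ within $\delta$ of $u^\star$, and $v=v^0$. Since $\gamma\delta<K^{-2}/4$, every $i\in I(q)$ with $t_i>K^{-2}$ satisfies the left event of (9). Likewise, every $i$ satisfying the right event lies in $I(q-2\varepsilon\mathbf 1)$. Hence

$$|\{i\in I(q):t_i>K^{-2}\}|\le Cz\big(|I(q-2\varepsilon\mathbf 1)|+\Lambda\big).$$

As $|Q|\le(3K^4)^{m+1}$, we conclude that $|I_2|\le K+Cz|Q|\,(K^{6(m+2)}+\Lambda)\le K^{Cm}$. ∎

*Proof:* [Theorem 3] We use the charging argument of [9]. Under best-bound selection, a node is branched on only if its bound is at most $J^\star_{\mathcal P}$. At such a node, choose in each subsystem a point minimizing $u^{\star\top}A_ix$ subject to the branching constraints. By (3), applied to the relaxed solution of the node, the integer parts of these points form a candidate.

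The nodes consistent with a given candidate lie on one path from the root, and a path contains at most $nz$ branchings. By Theorem 1(b), the tree has at most $1+2nz\exp(Cz^2K)$ nodes. The claim follows because $nz\le e^K$. ∎

### C. Proof of Theorem 4

Here the $A_i$ are standard Gaussian vectors and $t_i(u)=|u^\top A_i|$. All statements below hold with probability tending to one.

By the law of large numbers and concavity, $n^{-1}\sum_i\varphi_i(u)\to-\kappa|u|$ uniformly on bounded sets. So $n^{-1}\mathrm{conv}(\sum_iY_i)$ converges to $B(\kappa)$, and it contains the point $(0,-\frac{3\kappa}{4\sqrt m}\mathbf 1)$. This gives Assumption 2 on $\mathcal B$ with $\zeta=1/12$. For large $n$ we then have $K\le Cm\log n$.

For $b=-\kappa n\beta\in\mathcal B$, the limit of the dual objective divided by $n$ is $\kappa(\lambda^\top\beta-\sqrt{1+|\lambda|^2})$. Its unique maximizer is $\beta/\sqrt{1-|\beta|^2}$. Hence, uniformly on $\mathcal B$, we have $|\lambda^\star|\le1$ and $\lambda^\star\ge\mathbf 1/(5\sqrt m)$.

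Since $\mathbb EN(u,\theta)\ge n\theta/2$ for $\theta\le1$, (6) gives $\theta^\star\le9K/n$. By Theorem 1(c), $u_0^\star\Gamma\le9K^2/n$. An optimal $x^\star$ satisfies $\lambda^{\star\top}(b-\sum_iH_ix_i^\star)\le\Gamma$, so each of its slacks is at most $n^{-1+o(1)}$. Therefore a given binary vector is optimal only on a subset of $\mathcal B$ of volume at most $n^{-m+o(1)}$.

Let $k=\lfloor cm\log n\rfloor$. We count the vectors that, for some $b\in\mathcal B$, are optimal and differ from an inner solution $x(\lambda^\star)$ in at most $k$ places. Take a $1/(n\gamma)$-net of the unit sphere, of size $n^{m+o(1)}$. At a net point $u$, the probability that at least $k$ margins are at most $1/n$ is at most $1/k!=n^{-\omega(1)}$. We may assume that this happens at no net point.

Replace $u^\star$ by the nearest net point $u$. Each vector to be counted then differs from the minimizer of $\sum_iu^\top A_ix_i$ on a set of size $j\le2k$ whose margins at $u$ sum to at most $10K^2/n$. The margins are independent and have density at most $1$. For fixed $u$, the expected number of such sets is therefore at most

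$$\sum_{j\le2k}\binom nj\frac{(10K^2/n)^j}{j!}\le(2k+1)\Big(\frac{10e^2K^2}{4k^2}\Big)^{2k}\le n^{m/2},$$

provided that the absolute constant $c$ is small enough and $n$ is large.

By Markov's inequality there are at most $n^{7m/4}$ such vectors in all. They account for a volume of at most $n^{3m/4+o(1)}$, whereas $\mathcal B$ has volume of order $n^m$. ∎

## REFERENCES

[1] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1(3), 1976.

[2] E. Balas and E. Zemel. An algorithm for large zero-one knapsack problems. *Operations Research*, 28(5), 1980.

[3] R. Beier and B. Vöcking. Probabilistic analysis of knapsack core algorithms. In *Proc. SODA*, 2004.

[4] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.

[5] S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.

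[6] A. Camisa, I. Notarnicola, and G. Notarstefano. Distributed primal decomposition for large-scale MILPs. arXiv:2010.14446.

[7] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. In *Proc. SODA*, 2021.

[8] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[9] S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. In *Proc. SODA*, 2021.

[10] S. S. Dey, M. Molinaro, and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.

[11] S. S. Dey and J. Xu. Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective. arXiv:2601.19003.

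[12] B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, and F. Bach. Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637.

[13] M. E. Dyer and A. M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research*, 14(1), 1989.

[14] M. E. Dyer and A. M. Frieze. Probabilistic analysis of the generalised assignment problem. *Mathematical Programming*, 55, 1992.

[15] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), 2020.

[16] A. Falsone, K. Margellos, and M. Prandini. A decentralized approach to multi-agent MILPs: finite-time feasibility and performance guarantees. *Automatica*, 103, 2019.

[17] A. V. Goldberg and A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. In *Proc. STOC*, 1984.

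[18] V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14, 1980.

[19] G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, volume 1, 1982.

[20] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12(1), 1998.

[21] H. Röglin and B. Vöcking. Smoothed analysis of integer programming. *Mathematical Programming*, 110(1), 2007.

[22] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1), 1969.

[23] R. Vujanic, P. Mohajerin Esfahani, P. Goulart, S. Mariéthoz, and M. Morari. A decomposition method for large scale MILPs, with performance guarantees and a power system application. *Automatica*, 67, 2016.

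[24] R. Vujanic, P. Mohajerin Esfahani, P. Goulart, and M. Morari. Large scale mixed-integer optimization: a solution method with supply chain applications. In *Proc. 22nd Mediterranean Conference on Control and Automation*, 2014.
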